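# Optimal Inference and Heterogeneity-Sensitivity Analysis for Treatment and Indirect Effects with Unspecified Error Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density-score methods use non-Gaussian errors to shorten confidence intervals for treatment and indirect effects. They assume that treatment shifts the response distribution without changing its shape, and their coverage can collapse otherwise. We determine how much of the gain can be retained in a randomized experiment when individual effects have standard deviation at most $\delta$ and are otherwise arbitrary. We construct a confidence bound that is valid in finite samples for every response distribution. For every error distribution with a finite third moment and every sequence $\delta\to0$, its margin under constant effects matches, up to $o(n^{-1/2})$, that of the best valid bound designed with knowledge of the distribution. No density is required. Fisher information determines the gain at $\delta=0$, while the Stein discrepancy determines exactly when it disappears on the root-$n$ scale. For log-concave errors, nothing is gained over ordinary least squares once $\delta$ reaches its minimum detectable effect. Separated modes can preserve a gain up to $\delta$ of order $n^{-1/4}$, and no fixed distribution with a finite third moment tolerates more. These results give the exact detection boundary for a weak natural indirect effect.

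**Keywords:** adaptive inference; causal mediation; effect heterogeneity; optimal transport; Stein discrepancy

## 1 Introduction

When the outcome mean is linear in a mediator, a natural indirect effect is the product of an outcome slope and the average effect of treatment on the mediator (Imai, Keele and Yamamoto, 2010). Kim (2026a) showed that estimating the error density can make intervals for this product about a quarter as long as those from ordinary least squares (OLS). The same article showed how fragile the gain can be. Under asymmetric-mixture errors, coverage of nominal 95% intervals fell to 0.802 at a treated-to-control variance ratio of 1.35, and to 0.000 at a ratio of 3.32. Unequal variances are one symptom of effects that differ between individuals. This raises the question of how much precision error shape can supply to *any* method that remains valid under such differences.

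Existing efficiency theory covers two extremes. With a pure shift, the Fisher-information bound is attainable without knowing the density (Beran, 1974; Stone, 1975; Bickel, 1982). Athey et al. (2023) develop this approach for randomized experiments, and Feng et al. (2024) obtain the best convex regression loss. With unrelated arm distributions and no covariates, the difference in means is efficient. Kim (2026b) combines arm-specific error laws with a structured mean model. These results do not describe the transition between the extremes.

A separate literature balances variance against worst-case bias (Rieder, 1994; Donoho, 1994; Armstrong and Kolesár, 2018). We borrow its criterion for one-sided intervals and its use of least favorable pairs. De Chaisemartin (2021) and Kwon and Sun (2025) bound the size or heterogeneity of conditional average effects, without exploiting error shape. Transport duality has been used for robust testing by Gao et al. (2018), and Bartl et al. (2021) derive the first-order bias over a Wasserstein ball. Our problem additionally requires learning an arbitrary error law and treating scales at which that first-order expansion no longer gives the answer.

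This article makes three contributions. First, it constructs one finite-sample confidence bound that attains the oracle margin, including its constant, at every vanishing scale of heterogeneity. Second, it evaluates that margin and locates the level of heterogeneity at which OLS becomes optimal. Third, it derives the corresponding detection boundary for a weak indirect effect. To our knowledge, neither the efficiency bound nor its adaptive attainment was previously available between the two extremes.

Section 2 develops the procedure and the comparison with OLS. Section 3 treats indirect effects, and Section 4 discusses limitations. The Supplementary Material supplies the remaining proofs.

## 2 Semiparametric inference under effect heterogeneity

### 2.1 Model and efficiency benchmark

Let $M(0)$ and $M(1)$ be potential responses, $\Delta=M(1)-M(0)$ and $\beta=\mathbb E\Delta$. The response is a mediator in Section 3, but here it can be any outcome. We observe independent samples of sizes $n_0$ and $n_1$ from the two marginal laws. Put $n=n_0+n_1$ and $N=(n_0^{-1}+n_1^{-1})^{-1}$. In all limits, $n_1/n$ stays bounded away from zero and one.

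**Assumption 1 (Bounded heterogeneity).** $\operatorname{Var}(\Delta)\le\delta^2$ for a specified $\delta\ge0$.

The effect $\Delta$ may depend on $M(0)$ in any way, and $M(0)$ need not have any moments. A lower bound $L$ is *valid* if $P(L\le\beta)\ge1-\alpha$ under every joint law satisfying Assumption 1. Upper bounds follow by symmetry.

Precision is evaluated where the density-score model is correct. Let $P_{F,\beta}$ denote the law with $M(0)\sim F$ and $\Delta=\beta$. Fix $\alpha\in(0,1/2)$ and $\alpha'\in(0,1/2]$. The *oracle margin* is

$$
\omega_n(F,\delta)=\inf\{t\ge0:\ P_{F,\beta}(\beta-L\le t)\ge1-\alpha'\text{ for some valid }L\}.\tag{1}
$$

The bound in (1) may be randomized and may be designed for the particular $F$ and $\beta$.

Write $z_q$ for the upper standard-normal $q$-quantile and $z=z_\alpha+z_{\alpha'}$. Let $X\sim F$ have mean $\mu$ and variance $\sigma^2$. Expectations, standard deviations and $L^2$ norms $\|\cdot\|$ of functions refer to $F$. The OLS margin, or conventional minimum detectable effect, is $z\sigma/\sqrt N$.

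We let $\delta=\delta_n\to0$ and consider two regimes.

- **(R1)** $F$ is fixed, $\sigma>0$, $\mathbb E|X|^3<\infty$ and $\sqrt N\delta\to a\in[0,\infty)$.
- **(R2)** $F$ may vary with $n$, $\sup_n\mathbb E|X|^3<\infty$ and $\sqrt N\delta\to\infty$.

### 2.2 Transport scores and feasible inference

Call $(\chi_0,\chi_1,\lambda)$ a *transport triple* if the $\chi_j$ are bounded continuous functions, $\lambda\ge0$ and

$$
\chi_0(x)-\chi_1(y)\le\lambda(x-y)^2\qquad\text{for all }x,y.\tag{2}
$$

Under Assumption 1, $\mathbb E\chi_0\{M(0)\}-\mathbb E\chi_1\{M(1)-\beta\}\le\lambda\delta^2$. Subtracting $\chi_j$ from the response in arm $j$ therefore has a known worst-case cost, and it may remove much of the variance. With two separated clusters, for example, $\chi_j$ can equal the cluster mean on each cluster.

The procedure has three steps. Set $B=n^{2/5}+\delta\sqrt n$.

**Step 1: select a triple.** Reserve $\lceil n_0/\log n\rceil$ controls as a pilot sample, and mark pilot moments by a tilde. Let $\varepsilon$ range over $2^{-k}\min(\alpha,\alpha')/8$, for integers $k\ge0$ with $16^k\le\max(1,\sqrt n/B)$. Put

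$$
H=(2z_\varepsilon\widetilde\sigma+1)/\sqrt N,\qquad g_r(x)=\chi_1(x+r)-\chi_0(x).
$$

Choose $\varepsilon$ and a transport triple, measurably and to within $1/n$ of the infimum, to minimize

$$
\sup_{0\le r\le H}\widetilde{\mathbb E}g_r+\lambda\delta^2
+\frac{z_{\alpha-7\varepsilon}+z_{\alpha'-3\varepsilon}}{\sqrt N}\,\widetilde{\operatorname{sd}}(X-\chi_0).\tag{3}
$$

The constraints are that each $\chi_j$ has supremum norm and total variation at most $\log n$, and that $\sup_{0\le r\le H}\widetilde{\mathbb E}|g_r|\le n^{-1/3}$. For each $\varepsilon$ this problem is convex, and the zero triple is feasible.

**Step 2: test each candidate effect.** Define

$$
\ell_1(y)=\begin{cases}\min(y,B),&y\ge-B,\\-2B,&y<-B,\end{cases}\qquad \ell_0(x)=-\ell_1(-x).
$$

For a candidate $\vartheta$, transform the remaining controls to $(\ell_0-\chi_0)(M)$ and the treated responses to $(\ell_1-\chi_1)(M-\vartheta)$. Let $\widehat d$ be the treated-minus-control difference in means, $\widehat s$ its Welch standard error and $n_*$ the smaller of these two sample sizes. The triple *rejects $\vartheta$ at nominal level $q$* if

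$$
\widehat d>\Big(\lambda+\frac1{4B}\Big)\delta^2+z_q\widehat s+\frac{3B+\log n}{n_*\varepsilon^2}.\tag{4}
$$

**Step 3: invert.** Let $\widehat L$ be the infimum of the candidates rejected neither by the selected triple at nominal level $\alpha-7\varepsilon$ nor by the zero triple at nominal level $\varepsilon$.

**Theorem 1 (Validity and oracle efficiency).**

(a) *The bound $\widehat L$ is valid for every $\delta\ge0$ whenever $n_*\ge2$.*

(b) *Under (R1) or (R2), for every $c>0$,*

$$
\liminf_{n\to\infty}P_{F,\beta}\{\beta-\widehat L\le\omega_n(F,\delta)+cn^{-1/2}\}\ge1-\alpha'.
$$

*The probability does not depend on $\beta$. In particular, by passing to subsequences, the conclusion holds for every fixed nondegenerate $F$ with a finite third moment and every sequence $\delta_n\to0$.*

### 2.3 The efficiency bound

Let $W_2$ be the quadratic Wasserstein distance. Let $\mathcal H_n$ contain the pairs of functions $(h_0,h_1)$ satisfying

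$$
\mathbb Eh_j=0,\qquad |h_j|\le n^{-1/4},\qquad n_0\|h_0\|^2+n_1\|h_1\|^2\le z^2.
$$

**Theorem 2 (Value of the oracle margin).** *Under (R1), $\sqrt N\omega_n\to\Psi_F(a)$, where*

$$
\Psi_F(a)=\inf\{z\operatorname{sd}(X-\chi)+a\|\chi'\|:\ \chi\in C_c^\infty(\mathbb R),\ \mathbb E\chi'=0\}.\tag{5}
$$

*Equivalently, $\Psi_F(a)$ is the maximum of $\mathbb Eb$ over $u,b\in L^2(F)$ such that*

$$
\mathbb Eu=0,\quad\|u\|\le z,\quad\operatorname{sd}(b)\le a,\quad
\mathbb E(u\varphi)=\mathbb E(b\varphi')\ \text{ for all }\varphi\in C_c^\infty.\tag{6}
$$

*Under (R2), $\omega_n=\Omega_n+o(n^{-1/2})$, where*

$$
\Omega_n=\sup\big\{\mathbb E\{X(h_0-h_1)\}:\ (h_0,h_1)\in\mathcal H_n,\ W_2\big((1+h_0)F,(1+h_1)F\big)\le\delta\big\}.\tag{7}
$$

In (6), $u$ is a perturbation of the error law too small to detect reliably, and $b$ is the pattern of individual effects that produces it.

### 2.4 Asymptotic precision relative to OLS

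Let $J\in(0,\infty]$ be the location Fisher information of $F$. A *Stein kernel* is a function $\kappa$ with $\mathbb E(\kappa\varphi')=\operatorname{Cov}(X,\varphi)$ for all $\varphi\in C_c^\infty$. An integrable kernel is unique and has mean $\sigma^2$. For a density $f$ positive on its supporting interval, $\kappa(x)=f(x)^{-1}\int_x^\infty(y-\mu)f(y)\,dy$. The standardized *Stein discrepancy* (Ledoux, Nourdin and Peccati, 2015) is

$$
S(F)=\operatorname{sd}(\kappa)/\sigma^2,
$$

with $S(F)=\infty$ if no square-integrable kernel exists.

**Proposition 1 (Exact threshold on the root-$n$ scale).** *The function $\Psi_F$ is concave and nondecreasing, with $\Psi_F(0)=z/\sqrt J$ and $\Psi_F\le z\sigma$. Moreover,*

$$
\Psi_F(a)=z\sigma\quad\Longleftrightarrow\quad a\ge z\sigma S(F).
$$

*Every log-concave law has $S(F)\le1$, and the exponential law attains equality.*

*Proof.* Concavity, monotonicity and the upper bound follow from (5).

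If $a=0$, then $b$ in (6) is constant. A constant $b>0$ is feasible exactly when $J<\infty$ and $u=-bf'/f$ has norm at most $z$, by the variational characterization of Fisher information (Huber and Ronchetti, 2009, Theorem 4.2). This gives $\Psi_F(0)$.

For general $a$, smooth cutoffs of $\varphi(x)=x$ in (6) give $\mathbb Eb=\mathbb E(uX)\le z\sigma$. Equality holds only for $u=z(X-\mu)/\sigma$, and then $b=z\kappa/\sigma$. This pair is feasible exactly when $z\sigma S(F)\le a$. Section S6 proves the log-concave bound. ∎

Thus the gain disappears when $\delta$ reaches $S(F)$ times the OLS minimum detectable effect. Some values follow.

| Error law | Kernel $\kappa(x)$ | $S(F)$ |
|---|---|---|
| Standard Gaussian | $1$ | $0$ |
| Uniform on $[-1,1]$ | $(1-x^2)/2$ | $1/\sqrt5$ |
| Laplace, unit scale | $1+\lvert x\rvert$ | $1/2$ |
| Gamma, shape $k$, unit scale | $x$ | $1/\sqrt k$ |

The uniform law has infinite Fisher information, yet it loses its advantage sooner than the Laplace law. By contrast, a deep valley between modes makes $\kappa$ large and the gain durable.

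The next result covers larger heterogeneity. For the quantile function $Q$ of $F$ and $p_0\in(0,1/2)$, define

$$
\rho_n(p_0)^2=\int_{p_0}^{1-p_0}\{Q(p+n^{-1/2})-Q(p)\}^2\,dp.
$$

**Proposition 2 (Threshold beyond the root-$n$ scale).** *Suppose (R2) holds with $F$ fixed and nondegenerate.*

(a) *If $\rho_n(p_0)=o(\delta_n)$ for every $p_0$, then $\sqrt N\omega_n\to z\sigma$.*

(b) *If $\delta_n=o\{\rho_n(p_0)\}$ for some $p_0$, then $\limsup\sqrt N\omega_n<z\sigma$.*

*In particular, $\delta_n\gg n^{-1/4}$ makes the OLS margin optimal for every such $F$.*

For small $p_0$, a positive continuous density has $\rho_n\asymp n^{-1/2}$, while a gap in the support gives $\rho_n\asymp n^{-1/4}$. If an otherwise positive continuous density vanishes like $|x-x_0|^\nu$ at one interior point, with $\nu>1$, then $\rho_n\asymp n^{-(\nu+3)/(4\nu+4)}$. Every intermediate exponent therefore occurs.

## 3 Heterogeneity-sensitivity analysis for indirect effects

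Let $M$ be a mediator, $Y$ an outcome and $\mathbf Z$ a vector of baseline covariates. Assume randomized treatment, sequential ignorability and

$$
\mathbb E\{Y(j,m)\mid\mathbf Z\}=\alpha_3+\beta_3j+\gamma m+\eta jm+\boldsymbol\xi_3^{\mathsf T}\mathbf Z.
$$

The mediation formula gives the pure natural indirect effect $\mathrm{PNIE}=\gamma\beta$, with no restriction on the shape of the mediator law. The total natural indirect effect is treated identically, with $\gamma+\eta$ in place of $\gamma$.

To test $\mathrm{PNIE}\le0$, estimate the covariate slopes of $M$ by OLS on a separate set of $\lceil n_0/\log n\rceil$ controls. Compute $\widehat L$ from $M-\widetilde{\boldsymbol\xi}^{\mathsf T}\mathbf Z$ on the other units. Reject if $\widehat L>0$ and a one-sided test rejects $\gamma\le0$. The adjustment leaves $\Delta$ unchanged, and the null implies $\beta\le0$ or $\gamma\le0$. The size is therefore at most the larger of $\alpha$ and the size of the slope test, including at $\beta=\gamma=0$.

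Power is evaluated in the independent-error model

$$
M(j)=\beta j+\boldsymbol\xi_2^{\mathsf T}\mathbf Z+X,\qquad X\sim F\text{ independent of }\mathbf Z,
$$

with an independent additive outcome error. Assume that $F$ has a positive continuous density, $\mathbb E|X|^3+\mathbb E|\mathbf Z|^3<\infty$ and $\operatorname{Var}(\mathbf Z)$ is nonsingular. Put $\Psi_F(\infty)=z\sigma$.

**Proposition 3 (Detection boundary for a weak indirect effect).** *Fix $\gamma>0$ and use a slope test that is consistent there. Suppose $\delta_n\to0$, $\sqrt N\delta_n\to a\in[0,\infty]$ and $\sqrt N\,\mathrm{PNIE}\to\theta>0$.*

(a) *If $\theta>\gamma\Psi_F(a)$, the proposed test has power at least $1-\alpha'-o(1)$.*

(b) *If $\theta<\gamma\Psi_F(a)$, every test with size at most $\alpha+o(1)$ under Assumption 1 has upper limiting power below $1-\alpha'$. This holds even if the outcome model is known.*

The parameter $\delta$ also separates the two variance experiments of Kim (2026a). Covariate-dependent scaling leaves individual mediator effects constant, so $\delta=0$. Treatment-dependent scaling at variance ratios 1.35 and 3.32 gives $\delta\approx0.15$ and $0.56$, compared with an OLS standard error of about $0.12$.

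## 4 Discussion

The size of a density-score gain and its durability are governed by different features of the error law. Fisher information rewards sharp edges and peaks. Resistance to heterogeneity comes from regions across which probability is costly to transport.

The value of $\delta$ must be treated as a sensitivity parameter. Because (1) is evaluated under exactly constant effects, no pretest can recover the gain while remaining valid beyond the thresholds in Propositions 1 and 2.

Optimality here is up to $o(n^{-1/2})$, so it does not resolve faster rates when the limiting margin is zero. The finite-sample correction in (4) was chosen for a short proof and is very conservative at moderate sample sizes; no numerical evaluation is claimed. Infinite-variance efficiency and joint optimization over both mediation regressions for non-weak effects remain open.

# Supplementary Material

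## S1 Finite-sample validity

The following correction is in the spirit of Romano and Wolf (2000).

**Lemma S1.** *Consider two independent i.i.d. samples of sizes at least $n_*\ge2$, each taking values in an interval of length $R$. Let $s^2=\operatorname{Var}(\widehat d)$. For $0<\varepsilon\le1/16$ and $\varepsilon\le q\le1/2$,*

$$
P\{\widehat d-\mathbb E\widehat d>z_qs+R/(n_*\varepsilon^{3/2})\}\le q+\varepsilon,\tag{S1}
$$

$$
P\{\widehat d-\mathbb E\widehat d>z_q\widehat s+R/(n_*\varepsilon^2)\}\le q+3\varepsilon.\tag{S2}
$$

*Proof.* The Berry–Esseen error is at most $R/(n_*s)$. This proves (S1) if $s\ge R/(n_*\varepsilon)$, and Chebyshev's inequality proves it otherwise.

In a sample of size $k$, the true standard deviation exceeds the sample value by more than $R\{2\log(1/\varepsilon)/(k-1)\}^{1/2}$ with probability at most $\varepsilon$ (Maurer and Pontil, 2009, Theorem 10). Hence $s\le\widehat s+R\{8\log(1/\varepsilon)\}^{1/2}/n_*$ with probability at least $1-2\varepsilon$. Now use $z_q\le\{2\log(1/\varepsilon)\}^{1/2}$ and $4\log(1/\varepsilon)+\varepsilon^{-3/2}\le\varepsilon^{-2}$. ∎

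*Proof of Theorem 1(a).* We first check that

$$
\ell_1(y)-\ell_0(x)\le(y-x)+(y-x)^2/(4B).\tag{S3}
$$

If $y<-B$ or $x>B$, the left side is at most $-B$, which is the minimum of the right side. Otherwise, $\ell_1(y)\le y$ and $\ell_0(x)\ge x$.

Condition on the pilot, and apply (2) and (S3) with $x=M(0)$ and $y=M(1)-\beta$. At $\vartheta=\beta$, this gives $\mathbb E\widehat d\le\{\lambda+1/(4B)\}\delta^2$. By (S2) with $R=3B+\log n$, the two tests reject $\beta$ with probabilities at most $\alpha-4\varepsilon$ and $4\varepsilon$. If neither rejects, $\widehat L\le\beta$. ∎

## S2 Margin of the feasible bound

In this section $F$ may vary with $n$, its third moments are bounded and $\delta\to0$. Call a bounded sequence $T_n$ *attainable* if, for all $C,c>0$, there are transport triples obeying the two $\log n$ bounds of Step 1 such that, for large $n$,

$$
\begin{gathered}
\sup_{0\le r\le C/\sqrt n}\mathbb E|g_r|=O(n^{-1/2}),\\
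\sqrt N\Big(\sup_{0\le r\le C/\sqrt n}\mathbb Eg_r+\lambda\delta^2\Big)+z\operatorname{sd}(X-\chi_0)\le T_n+c.
\end{gathered}\tag{S4}
$$

All terms in the second line are nonnegative, since (2) gives $g_0\ge0$.

**Lemma S2.** *If $T_n$ is attainable, then for every $c>0$,*

$$
\liminf P_{F,\beta}\{\sqrt N(\beta-\widehat L)\le T_n+c\}\ge1-\alpha'.
$$

*Proof.* The bound shifts with the treated responses, so take $\beta=0$.

**Uniform approximations.** Let $\mathcal V$ be the functions with supremum norm and total variation at most one. Its $L^2(F)$ bracketing entropy at radius $e$ is $O(1/e)$, uniformly in $F$. The bracketing maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.7.5 and Lemma 3.4.2) gives, for an empirical law $\mathbb P_k$ with $k\gtrsim n/\log n$,

$$
\sup_{g\in\mathcal V}|\mathbb P_kg-\mathbb Eg|=O_P(k^{-1/2}),\qquad
\sup_{\substack{g\in\mathcal V\\ \mathbb E|g|\le2n^{-1/3}}}|\mathbb P_kg-\mathbb Eg|=O_P(k^{-1/2}n^{-1/12}).\tag{S5}
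$$

The first rate also holds for the functions $xg(x)$. Indeed, $g$ is a bounded signed mixture of a constant and half-line indicators, and the envelope $|x|$ has bounded second moment. The third-moment bound gives $\mathbb P_kX^2-\mathbb EX^2=O_P(k^{-1/3})$. Thus sample standard deviations of $X-\chi_0$ have error $O_P(n^{-1/7})$, uniformly over the permitted $\chi_0$.

Both $g_r$ and $|g_r|$ belong to $(2\log n)\mathcal V$. With probability tending to one, every feasible triple therefore has $\sup_{0\le r\le H}\mathbb E|g_r|\le2n^{-1/3}$. By (S5), the objective (3) differs from its population version, with the same $H$, by $o_P(n^{-1/2})$ uniformly over feasible choices.

Let $t$ be this population objective at the selected choice. Fix a grid value $\varepsilon$ so small that replacing $z$ by $z_{\alpha-7\varepsilon}+z_{\alpha'-3\varepsilon}$ adds at most $c$ to (S4). This value is eventually permitted because $B=o(\sqrt n)$. With probability tending to one, its $H$ is at most $C/\sqrt n$ for a constant $C$, and the corresponding triple in (S4) is feasible. Since $c$ is arbitrary,

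$$
\sqrt N\,t\le T_n+o_P(1).\tag{S6}
$$

**Sampling noise.** From now on use the selected choice. Uniformly over the grid, $z_\varepsilon=O(\sqrt{\log n})$, and both $\delta^2/(4B)$ and the last term of (4) are $o(n^{-1/2})$. Removing the pilot changes $N$ by a factor $1+O(1/\log n)$. Also, all observations lie in $[-B/2,B/2]$ with probability $1-O(n/B^3)\to1$.

Let $A$ and $A_0$ be the main-sample differences between arm means of $X-\chi_0(X)$ and of $X$. Apply (S1), with signs reversed, to $\ell_0-\chi_0$ and to $\ell_0$ in both arms, noting that $\|\ell_0-X\|=O(B^{-1/2})$. The failure probabilities sum to at most $(\alpha'-2\varepsilon)+2\varepsilon$. With probability at least $1-\alpha'-o(1)$, we obtain

$$
\sqrt NA\ge-z_{\alpha'-3\varepsilon}\operatorname{sd}(X-\chi_0)-o(1),\qquad
\sqrt NA_0\ge-z_\varepsilon\sigma-o(1).\tag{S7}
$$

**Rejection of low candidates.** Write $\vartheta=-r$. For $r\ge H$, the zero triple has $\widehat d\ge A_0+H$. Its standard error is at most the untransformed one, because clipping reduces variance. By (S7) and the definition of $H$, it rejects all such $r$, outside an event of vanishing probability.

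For $0\le r\le H$, (S5) shows that the selected triple has, uniformly in $r$,

$$
\widehat d=r-\mathbb Eg_r+A+o_P(n^{-1/2}),\qquad
\sqrt N\widehat s=\operatorname{sd}(X-\chi_0)+o_P(1).
$$

On (S7), it rejects every such $r$ exceeding $t+o_P(n^{-1/2})$. Combining this with (S6) proves the lemma. ∎

## S3 A testing bound

**Lemma S3.** *Suppose laws $G_0,G_1$ admit a coupling with $\mathbb E(X_0-X_1)=t_n$ and $\operatorname{Var}(X_0-X_1)\le\delta^2$. Suppose the log likelihood ratio of $G_0^{n_0}\times G_1^{n_1}$ to $F^n$ is asymptotically $\mathcal N(-v_n/2,v_n)$ under $F^n$, with $\limsup v_n<z^2$. Then every test with size at most $\alpha+o(1)$ at $(G_0,G_1)$ has upper limiting power below $1-\alpha'$ at $(F,F)$. Also, $\omega_n\ge t_n$ for large $n$.*

*Proof.* The Neyman–Pearson lemma and Le Cam's third lemma bound the power by $\Phi(\sqrt{v_n}-z_\alpha)+o(1)$. The coupling satisfies Assumption 1 with average effect $-t_n$. For any valid $L$, apply the power bound to the test $\{L>-t_n\}$. ∎

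For $G_j=(1+h_j)F$ with $\sup|h_j|\to0$, Taylor expansion and the Lindeberg theorem give the likelihood condition with $v_n=n_0\|h_0\|^2+n_1\|h_1\|^2$, whenever this is bounded.

Below we also use Fan's (1953) minimax theorem. A maximum over a compact convex set and an infimum over a convex set can be interchanged when the objective is affine in each argument and continuous in the first.

## S4 Heterogeneity on the root-$n$ scale

Assume (R1).

**Duality.** The objective in (5) is the maximum of $\mathbb E\{u(X-\chi)\}+\mathbb E(b_0\chi')$ over mean-zero $u,b_0$ with $\|u\|\le z$ and $\|b_0\|\le a$. This set is weakly compact, so we may interchange the maximum and the infimum.

The inner infimum equals $\mathbb E(uX)$ if $\mathbb E(u\chi)=\mathbb E(b_0\chi')$ whenever $\mathbb E\chi'=0$, and equals $-\infty$ otherwise. The former condition says that (6) holds with $b=b_0+k$ for some constant $k$. Since (6) implies $\mathbb E(uX)=\mathbb Eb$, the two formulas for $\Psi_F$ agree.

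**Attainability.** Fix $\chi$ as in (5) and $l>0$. For large $n$, put

$$
\lambda=l\sqrt N,\qquad\chi_1=\chi,\qquad\chi_0=\chi-\frac{(\chi')^2}{4\lambda-2\|\chi''\|_\infty}.
$$

Taylor's theorem and completion of the square give (2). Uniformly for $r=O(n^{-1/2})$, we have $\mathbb E|g_r|=O(n^{-1/2})$ and

$$
\sqrt N(\mathbb Eg_r+\lambda\delta^2)\to\|\chi'\|^2/(4l)+la^2.
$$

The infimum over $l$ is $a\|\chi'\|$, so $\Psi_F(a)$ is attainable. The same calculation applies along laws converging weakly to $F$ with bounded third moments.

**Lower bound for $a=0$.** If $J=\infty$, there is nothing to prove. Otherwise take $0<T<z/\sqrt J$, and shift the control and treated laws by $T\sqrt N/n_0$ and $-T\sqrt N/n_1$. Effects remain constant. Local asymptotic normality of the location family gives Lemma S3 with $t_n=T/\sqrt N$ and $v_n=JT^2$.

**Lower bound for $a>0$.** Let $(u,b)$ be a maximizer in (6). We first approximate it by a pair with bounded $u$. Define

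$$
w(x)=\mathbb E(u\mathbf 1_{X>x})=\Lambda\{F(x)\},\qquad\Lambda(p)=\int_p^1u\{Q(p')\}\,dp'.
$$

The function $w$ is integrable because $\mathbb E|uX|<\infty$, and $\mathbb E(u\varphi)=\int w\varphi'\,dx$. Thus $b\,dF-w\,dx$ is a finite measure with zero distributional derivative. It follows that $b\,dF=w\,dx$.

Extend $\Lambda$ by zero outside $[0,1]$. Mollify $\operatorname{sign}(\Lambda)(|\Lambda|-1/k)_+$ on a scale over which $\Lambda$ varies by at most $1/k$. The resulting smooth functions satisfy

$$
|\Lambda_k|\le|\Lambda|,\qquad\Lambda_k\to\Lambda\text{ uniformly},\qquad\int(\Lambda_k')^2\le z^2.
$$

For $V$ uniform on $(0,1)$, set $u_k(x)=-\mathbb E\{\Lambda_k'(V)\mid Q(V)=x\}$ and $b_k=b\,(\Lambda_k\circ F)/w$, with $0/0=0$. Then $u_k$ is bounded and centered, $\|u_k\|\le z$, and $(u_k,b_k)$ satisfies the identity in (6). Dominated convergence gives $b_k\to b$ in $L^2(F)$.

After multiplication by a constant slightly below one, we may therefore assume that $u$ is bounded, $\|u\|<z$, $\operatorname{sd}(b)<a$ and $\mathbb Eb$ is arbitrarily close to $\Psi_F(a)$.

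The curve $F_t=(1+tu)F$ solves the continuity equation with velocity $b/(1+tu)$. The $W_2$ distance along such a curve is at most the integral of the $L^2(F_t)$ norm of its velocity (Ambrosio, Gigli and Savaré, 2008, Theorem 8.3.1). For $G_0=F_{\sqrt N/n_0}$ and $G_1=F_{-\sqrt N/n_1}$, this gives $NW_2^2(G_0,G_1)\le\mathbb Eb^2+o(1)$. The means differ by $\mathbb Eb/\sqrt N$. Under the optimal coupling,

$$
N\operatorname{Var}(X_0-X_1)\le\operatorname{Var}(b)+o(1)<N\delta^2
$$

for large $n$. Lemma S3 applies with $v_n=\|u\|^2$. In both cases, $\liminf\sqrt N\omega_n\ge\Psi_F(a)$.

## S5 Larger heterogeneity and completion of the main proofs

Assume (R2), and write $G_j=(1+h_j)F$. By Cauchy–Schwarz, $\sqrt N\|h_0-h_1\|\le z$ on $\mathcal H_n$, so $0\le\Omega_n\le z\sigma/\sqrt N$.

**Lower bound.** Multiply a near-maximizer of (7) by a fixed factor below one. Convexity of $W_2^2$ preserves the constraint, and Lemma S3 applies. Letting the factor increase to one gives $\omega_n\ge\Omega_n-o(n^{-1/2})$.

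For attainability, the difficulty is that arbitrary dual transport functions may oscillate too much to be learned. We show that monotone ones suffice.

**Reduction to one-sided transport.** Identify laws with their distribution functions, and define

$$
\mathcal C(h)=\min\mathbb E(X_0-X_1)_+^2=2\iint_{x<y}\{G_1(x)-G_0(y)\}_+\,dx\,dy,\tag{S8}
$$

where the minimum is over couplings. The identity follows by integrating $P(X_1\le x,X_0>y)\ge\{G_1(x)-G_0(y)\}_+$, with equality for the quantile coupling.

We claim that (7) is unchanged if its transport constraint is relaxed to $\mathcal C(h)\le\delta^2$. Put

$$
\bar G=(n_0G_0+n_1G_1)/n,\qquad G_0^*=\min(G_0,\bar G),\qquad G_1^*=\max(G_1,\bar G).
$$

The new pair has weighted average $\bar G$ and difference $(G_1-G_0)_+$. By the chain rule for functions of bounded variation, $G_j^*=(1+h_j^*)F$ with $h_j^*=\bar h+\pi(h_j-\bar h)$. Here $\bar h=(n_0h_0+n_1h_1)/n$, and $\pi$ is a function with values in $[0,1]$. Hence $h^*\in\mathcal H_n$. The objective $\int(G_1-G_0)\,dx$ does not decrease.

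If $x<y$ and $G_1^*(x)>G_0^*(y)$, then $G_1^*>G_0^*$ at both $x$ and $y$. The pair is unchanged at those points, so (S8) does not increase. The new laws are stochastically ordered, and therefore $W_2^2(G_0^*,G_1^*)=\mathcal C(h^*)\le\delta^2$. This proves the claim.

**Monotone dual functions.** Kantorovich duality (Villani, 2003, Theorem 1.3) expresses $\mathcal C(h)$ as the supremum of $\int\chi_0\,dG_0-\int\chi_1\,dG_1$ over bounded continuous pairs with $\chi_0(x)-\chi_1(y)\le(x-y)_+^2$. Replacing the pair by $\sup_{x'\le x}\chi_0(x')$ and $\inf_{y'\ge y}\chi_1(y')$ shows that both may be taken nondecreasing.

Let $\mathcal K$ be the convex cone of transport triples with nondecreasing functions and $\chi_0(x)-\chi_1(y)\le\lambda(x-y)_+^2$. The infimum over $\mathcal K$ of $\lambda\delta^2-\int\chi_0\,dG_0+\int\chi_1\,dG_1$ is zero if $\mathcal C(h)\le\delta^2$, and $-\infty$ otherwise. Since $\mathcal H_n$ is weakly compact, the minimax theorem gives

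$$
\Omega_n=\inf_{\mathcal K}\Big[\mathbb E(\chi_1-\chi_0)+\lambda\delta^2
+\max_{\mathcal H_n}\mathbb E\{h_0(X-\chi_0)-h_1(X-\chi_1)\}\Big].\tag{S9}
$$

Choose a triple within $1/n$ of the infimum. Its three terms are nonnegative, so each is $O(n^{-1/2})$.

**Truncation.** Write $[x]_K$ for clipping to $[-K,K]$, and take $K=(\log n)/2$. Add a common constant to both functions so that $v=[X-\chi_0]_K$ has mean zero.

If $\|v\|\ge n^{-1/8}$, put $u=zv/\|v\|$ and use $(h_0,h_1)=(\sqrt Nu/n_0,-\sqrt Nu/n_1)$, which lies in $\mathcal H_n$ for large $n$. Since $v(X-\chi_0)\ge v^2$ and $\mathbb E|\chi_1-\chi_0|=O(n^{-1/2})$, the maximum in (S9) is at least $z\|v\|/\sqrt N-o(n^{-1/2})$. The same lower bound is trivial if $\|v\|<n^{-1/8}$.

Now replace each $\chi_j$ by $[\chi_j]_{K/2}$. This preserves membership in $\mathcal K$ and does not increase $\chi_1-\chi_0$. Moreover,

$$
|X-[\chi_0]_{K/2}|\le|v|+(|X|-K/2)_+.
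$$

The clipped functions have total variation at most $K$ and satisfy

$$
\mathbb E(\chi_1-\chi_0)+\lambda\delta^2+z\operatorname{sd}(X-\chi_0)/\sqrt N\le\Omega_n+o(n^{-1/2}).\tag{S10}
$$

**Stability under small shifts.** Fix $C$, and put $H_*=C/\sqrt n$ and $\zeta=H_*/\delta\to0$. Define

$$
\chi_1^\circ(y)=\chi_1(y-H_*)+\lambda(1+1/\zeta)H_*^2,\qquad\lambda^\circ=(1+\zeta)\lambda.
$$

Then $(\chi_0,\chi_1^\circ,\lambda^\circ)$ satisfies (2), because $(d+H_*)^2\le(1+\zeta)d^2+(1+1/\zeta)H_*^2$. For $0\le r\le H_*$, the transport inequality and monotonicity give, respectively,

$$
0\le\chi_1^\circ(x+r)-\chi_0(x)\le\chi_1(x)-\chi_0(x)+(\zeta+\zeta^2)\lambda\delta^2.
$$

Together with (S10), this proves that $\sqrt N\Omega_n$ is attainable.

*Proof of Theorems 1(b) and 2.* Set $T_n=\Psi_F(a)$ under (R1) and $T_n=\sqrt N\Omega_n$ under (R2). We have shown that $T_n$ is attainable and that $\sqrt N\omega_n\ge T_n-o(1)$. Lemma S2 proves Theorem 1(b).

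For the reverse inequality, run the procedure with $\alpha''<\alpha'$ and put $z''=z_\alpha+z_{\alpha''}$. By (5), or by rescaling in (7), this multiplies $T_n$ by at most $z''/z$. The resulting bound is valid, and its probability in Lemma S2 eventually exceeds $1-\alpha'$. Hence $\sqrt N\omega_n\le(z''/z)T_n+o(1)$. Let $\alpha''\uparrow\alpha'$. ∎

## S6 Thresholds and indirect effects

**The log-concave bound in Proposition 1.** This auxiliary inequality uses a one-dimensional form of the moment-measure calculus of Klartag (2014) and Fathi (2019). We claim no novelty for it.

Center $X$, and first suppose that $f=e^{-U}$ with $U$ smooth and $0<c\le U''\le C$. The function $U'(x)-cx$ is nondecreasing with mean zero. Integrating it over a right half-line gives $0<\kappa\le1/c$. From $\kappa'=\kappa U'-x$, direct differentiation yields

$$
(\kappa^2\kappa'f)'=\{2\kappa(\kappa')^2+\kappa^3U''-\kappa^2\}f.
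$$

The boundary terms vanish. The inequality $\operatorname{Var}(g)\le\mathbb E\{\kappa(g')^2\}$ of Cacoullos (1982) then gives

$$
\mathbb E\kappa^2\ge2\mathbb E\{\kappa(\kappa')^2\}\ge2\operatorname{Var}(\kappa).
$$

Thus $\mathbb E\kappa^2\le2\sigma^4$, and $|\operatorname{Cov}(X,\varphi)|\le\sqrt2\sigma^2\|\varphi'\|$ for $\varphi\in C_c^\infty$.

Gaussian convolution followed by Gaussian weighting approximates any log-concave law, with its moments, by laws of this form. The last inequality passes to the limit. The Riesz representation theorem supplies a kernel with $\mathbb E\kappa^2\le2\sigma^4$, so $S(F)\le1$. The exponential kernel $\kappa(x)=x$ gives equality. ∎

**Proof of Proposition 2.** By telescoping, replacing $n^{-1/2}$ in $\rho_n$ by a fixed multiple changes it by at most a constant factor, provided the integration interval on the larger side is slightly enlarged.

For (a), fix $c>0$. Choose $\Lambda\in C_c^\infty(0,1)$ with $\int(\Lambda')^2\le z^2$ and $-\int\Lambda'Q\ge z\sigma-c$. This is possible because such derivatives are dense in the mean-zero subspace of $L^2(0,1)$. Let $G_j$ be the images under $Q$ of the laws with distribution functions

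$$
\Gamma_0(p)=p-\sqrt N\Lambda(p)/n_0,\qquad\Gamma_1(p)=p+\sqrt N\Lambda(p)/n_1.
$$

By Jensen's inequality, their density perturbations lie in $\mathcal H_n$ for large $n$. The quantile coupling of the $\Gamma_j$ moves points by $O(n^{-1/2})$, and only within a compact subinterval of $(0,1)$. Hence $W_2(G_0,G_1)=O\{\rho_n(p_0)\}=o(\delta)$ for small $p_0$. It follows that $\sqrt N\Omega_n\ge z\sigma-c$ eventually.

For (b), suppose $\sqrt N\Omega_n\to z\sigma$ along a subsequence. Near-equality in Cauchy–Schwarz forces near-maximizers to satisfy $\sqrt N(h_0-h_1)\to z(X-\mu)/\sigma$ in $L^2(F)$. With $\Gamma_j(p)=\int_0^p(1+h_j\circ Q)$, we obtain

$$
\sqrt N(\Gamma_1-\Gamma_0)(p)\to\frac z\sigma\int_p^1(Q-\mu)
$$

uniformly. The limit is positive on $(0,1)$. Since $\Gamma_j'\to1$ uniformly and $G_j^{-1}=Q\circ\Gamma_j^{-1}$, there are $c,c'>0$ such that

$$
\delta^2\ge W_2^2(G_0,G_1)\ge\frac12\int_{p_0/2}^{1-p_0/2}\{Q(p+cn^{-1/2})-Q(p)\}^2\,dp\ge c'\rho_n(p_0)^2.
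$$

This is a contradiction. Finally, $Q$ is monotone and locally bounded, so $\rho_n(p_0)^2=O(n^{-1/2})$ for every $F$. ∎

**Proof of Proposition 3.** The estimate $\widetilde{\boldsymbol\xi}$ is consistent. Conditionally on it, the adjusted responses have constant effect $\beta$. Their control laws converge weakly to $F$ with bounded third moments, in probability. For $a<\infty$, Section S4 shows that $\Psi_F(a)$ is attainable along such laws. For $a=\infty$, the zero triple attains $z\sigma$. Lemma S2 and consistency of the slope test prove (a).

For (b), perturb the law of $X$ in each arm as in Section S4 if $a<\infty$, and as in Section S5 otherwise. In the latter case, a positive continuous density has $\rho_n=O(n^{-1/2})$, so $\sqrt N\Omega_n\to z\sigma$ by Proposition 2. Keep the covariate law, the outcome equation and its independent error unchanged. Sequential ignorability is preserved, and observing $\mathbf Z$ and $Y$ does not change the likelihood ratio.

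Because $\sqrt N\beta\to\theta/\gamma<\Psi_F(a)$, the perturbation can be chosen with $t_n\ge\beta$. Its indirect effect is $\gamma(\beta-t_n)\le0$, so Lemma S3 proves (b). ∎
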